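# ON THE LEAST AND THE TYPICAL NUMBER OF ASSIGNMENTS IN REDUCED MATRICES FOR THE LINEAR ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

Nawijn and Dorhout obtained $0.8073\,n$ as the asymptotic number of initial assignments after one particular reduction of a random $n\times n$ cost matrix. We determine how far such a guarantee extends to all reductions. For independent uniform costs, the least number of assignments in a reduced matrix is asymptotic to $(\ln n)^2/\ln\ln n$, in probability and in expectation. For independent exponential costs it is at most three, with probability tending to one. In both cases, with probability tending to one, almost all reduced matrices with the full number $2n-1$ of zeros have $(\gamma+o(1))n$ assignments, where $\gamma\le0.775$ (numerically $0.690$).

linear assignment problem • reduced matrix • matching • dual polyhedron • random spanning tree

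## Introduction

A start procedure for the linear assignment problem subtracts constants from the rows and columns of the cost matrix $(c_{ij})$, $1\le i,j\le n$, and then assigns along the zeros. Rows and columns will both be called lines. We call $(c_{ij}-u_i-v_j)$ a *reduced matrix* if it is nonnegative and has a zero in every line, so that no line can be reduced further. Its zeros form a bipartite graph, and its *number of assignments* $V$ is the size of a maximum matching in this graph. By the König–Egerváry theorem, $V$ is also the least number of lines covering all zeros.

Nawijn and Dorhout [13] studied the matrix obtained by reducing first the rows and then the columns, and found $EV/n\to0.8073\ldots$. Their analysis treats the row-reduced entries as independent, which is exact for exponential costs; we use their constant only for comparison.

Other procedures lead to other reduced matrices, see e.g. [1,9], and an optimal dual solution gives $V=n$. The best guarantee that holds for every reduction procedure is
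$$V_*=\text{the minimum of }V\text{ over all reduced matrices of }(c_{ij}).$$
We study it under two assumptions.

1. The $c_{ij}$ are independent, with common distribution function $F$.
2. $F$ has support $[0,1]$ and a bounded density $f$. The hazard rate $h=f/(1-F)$ is twice continuously differentiable on $[0,1)$, with $h(0)>0$ and $\kappa:=\inf h'/h^2>0$.

Put $\kappa_0=h'(0)/h(0)^2$. For the uniform distribution $\kappa=\kappa_0=1$. Assumption 1 is in force throughout. The exponential distribution does not satisfy Assumption 2 and is treated separately.

Our main result is that, under these assumptions, $V_*$ lies asymptotically between $\kappa$ and $\kappa_0$ times $(\ln n)^2/\ln\ln n$. For exponential costs, in contrast, $V_*\le3$ with probability tending to one. Thus $V_*$ separates the two standard cost distributions, although their optimal assignment costs have the same limit. We also ask whether $0.8073$ can be improved merely by creating as many zeros as possible. For both kinds of costs, almost all such matrices turn out to do worse.

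The probabilistic work known to us concerns particular dual solutions, either heuristic [6,13] or optimal [3,12], and we know of no earlier estimate of $V_*$. The vertices of the dual polyhedron were counted by Balinski and Russakoff [2]. Closest in method to Section 3 is Mordant [12], who used a tree change of variables, exponential gaps between ordered dual variables, and Ferrers matrices to study an optimal dual solution. The conditional uniformity of an optimal basis was used by Bell and Frieze [3].

Section 1 gives the lower bound for $V_*$, and Section 2 gives reduced matrices with few assignments. Section 3 describes a randomly chosen vertex of the dual polyhedron, for exponential costs and general $n$. Section 4 derives its limiting fraction of assignments.

## 1. A lower bound for $V_*$

Let Assumption 2 hold. We write $L=\ln n$ and $\Lambda=\ln L$, and take $n$ sufficiently large. Constants depend on $F$ only. Let $H=-\ln(1-F)$, so that $H=0$ on $(-\infty,0]$ and $H=\infty$ on $[1,\infty)$. The variables $z_{ij}=H(c_{ij})$ are independent and exponential with mean one. With probability at least $1-1/n$,
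$$0<z_{ij}\le 3L\quad\text{for all }i,j.\tag{1}$$

**Observation 1.** $H$ is convex, and has Lipschitz constant $M=h(3/4)$ on $(-\infty,3/4]$. Since $h'\ge\kappa h^2$, the function $\ln(1+\kappa H)$ is convex on $[0,1)$. It vanishes at zero and is therefore superadditive, that is,
$$H(u+v)\ge H(u)+H(v)+\kappa H(u)H(v),\qquad 0\le u,v<1.\tag{2}$$

**Observation 2.** Suppose that (1) holds, and that rows $A_0$ and columns $B_0$, fewer than $n$ in all, cover the zeros of a reduced matrix. Sort the numbers $u_i$ $(i\notin A_0)$ and $-v_j$ $(j\notin B_0)$ into one nondecreasing list. Replacing $(u,v)$ by $(u-t,v+t)$ does not change the matrix. So we may assume that the first $n-|A_0|$ numbers are $\le0$ and the others are $\ge0$.

Let $Q$ consist of the columns in the first group and $P$ of the rows in the second. Then $|P|=|Q|$, and
$$u\ge0\text{ on }P,\qquad u\le0\text{ outside }A_0\cup P,\qquad v\ge0\text{ on }Q,\qquad v\le0\text{ outside }B_0\cup Q.$$
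Some $v_j$ is nonnegative: either $Q\neq\emptyset$, or there is a row with $u_i\le0$, whose zero lies in a column with $v_j>0$. Hence $H(u_i)\le3L$ for all $i$, and likewise $H(v_j)\le 3L$ for all $j$. Finally, $\max u+\max v\le1$. After transposing if necessary, we have $\max v\le\frac12$.

We now discretize. For an integer $1\le m\le\kappa L^2/\Lambda$ put
$$\theta=(8e)^{-2},\qquad\eta=\frac{\theta}{2M+2},\qquad\delta=\frac\eta m.$$
A *pattern* consists of

- disjoint row sets $A,P$ and disjoint column sets $B,Q$, with $|A|+|B|\le m$ and $|P|=|Q|$;
- integer multiples $x_a\in[0,3L]$ $(a\in A)$ and $y_b\in[0,H(\frac12)]$ $(b\in B)$ of $\delta$.

Let $H^{-1}$ be the inverse of $H$ on $[0,1)$. Put $\hat u_a=H^{-1}(x_a)$. Put $\hat v_b=H^{-1}(y_b)$ if $y_b>0$, and $\hat v_b=-\delta$ if $y_b=0$. The pattern *occurs* if the following five events hold.

(a) $c_{ab}\ge\hat u_a+\hat v_b$ for all $a\in A$, $b\in B$.

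(b) All but at most $m$ rows $i\notin A\cup P$ have $z_{ib}<y_b+\delta$ for some $b\in B$.

(c) All but at most $m$ columns $j\notin B\cup Q$ have $z_{aj}<x_a+\delta$ for some $a\in A$.

(d) $z_{aj}\ge x_a$ for all $a\in A$, $j\in Q$.

(e) Each row $i\in P$ has $z_{ib}\ge y_b$ for all $b\in B$. In addition, it has either $c_{ij}\ge\delta$ for all $j\in Q$, or $z_{ib}<y_b+(M+1)\delta$ for some $b\in B$.

**Lemma 1.** *If (1) holds and $V_*\le m$, then some pattern occurs in the cost matrix or in its transpose.*

**Proof.** Apply Observation 2 to a cover of size at most $m$. Let
$$A=\{a\in A_0:u_a>0\},\qquad B=\{b\in B_0:v_b>-\delta\},$$
and obtain $x_a,y_b$ by rounding $H(u_a),H(v_b)$ down to multiples of $\delta$. The inequalities $c_{ij}\ge u_i+v_j$ give (a), (d) and the first part of (e).

A row $i\notin A_0$ has a zero in a column $b\in B_0$, so that $0<c_{ib}=u_i+v_b$. If $i\notin P$, then $c_{ib}\le v_b$, whence $b\in B$ and $z_{ib}<y_b+\delta$. This proves (b), the exceptions being the rows of $A_0\setminus A$. The proof of (c) is the same.

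Now let $i\in P$. If $u_i\ge\delta$, then $c_{ij}\ge\delta$ for all $j\in Q$. If $u_i<\delta$, then $v_b>-\delta$, so $b\in B$, and $z_{ib}\le H(v_b)+M\delta<y_b+(M+1)\delta$. $\square$

For a given pattern write
$$k=|A|,\quad l=|B|,\quad S=\sum x_a,\quad T=\sum y_b,\quad\alpha=ne^{-T},\quad\beta=ne^{-S}.$$
The events (a)–(e) involve disjoint sets of entries, so they are independent.

**Lemma 2.** *Fix $A,B,x,y$.*

*(i) If $T\ge1$, the probability of (a) is at most $\exp\{-lS-(T-1)(k+\kappa S)\}$.*

*(ii) The probability that (b)–(e) all hold, summed over $P$ and $Q$, is at most $C_1^me^{-(\alpha+\beta)/8}$.*

**Proof.** (i) Fix $a\in A$, and let $D$ be the sum of $H(\hat u_a+\hat v_b)-x_a$ over the $b$ with $y_b>0$. We may assume that $D$ is finite. By (2) and by convexity, respectively,
$$D\ge T(1+\kappa x_a),\qquad D\ge h(\hat u_a)\sum_{y_b>0}\hat v_b\ge h(\hat u_a)\,T/M.$$
Each $b$ with $y_b=0$ has $H(\hat u_a+\hat v_b)-x_a\ge-\delta h(\hat u_a)$. Since $\eta M\le1$, these terms add up to at least $-\eta h(\hat u_a)\ge-D/T$. Therefore
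$$\sum_{b\in B}H(\hat u_a+\hat v_b)\ge lx_a+(T-1)(1+\kappa x_a).$$
Summing over $a$ gives (i).

(ii) Let $N=|P|=|Q|$. The number $X$ of rows violating the condition in (b) is binomial, with $n-k-N$ trials and success probability $e^{-T-l\delta}\ge\alpha/(2n)$. Hence (b) has probability at most
$$e^mEe^{-X}\le e^{2m+N-\alpha/4}.$$
Likewise, (c) has probability at most $e^{2m+N-\beta/4}$. The probability of (d) is $(\beta/n)^N$.

A row satisfies the first part of (e) with probability $\alpha/n$. Given this, lack of memory shows that it satisfies the second part with probability at most
$$e^{-Nh(0)\delta}+(M+1)\eta.$$
This is at most $\theta$ when $N\ge Km$, for a suitable constant $K$. So for every $N$ the probability of (e) is at most $(\alpha/n)^N\theta^{N-Km}$.

There are at most $n^{2N}/N!^2$ choices of $P$ and $Q$. The required sum is thus at most
$$(e^4\theta^{-K})^m\,e^{-(\alpha+\beta)/4}\sum_{N\ge0}\frac{(e^2\theta\alpha\beta)^N}{N!^2}.$$
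The series is at most $\exp(2e\sqrt{\theta\alpha\beta})\le e^{(\alpha+\beta)/8}$. $\square$

We now sum over all patterns. For $t\ge1$, the number of ways to choose $k,l$ and sequences $x,y$ with $S,T\le t$ is at most
$$(m+1)^2\binom{\lfloor2t/\delta\rfloor+m}{m}\le(C_2t)^m.\tag{3}$$
Put $L_0=L-3\Lambda$. If $\min(S,T)<L_0$, then $\alpha+\beta>L^3$. By (3) with $t=3Lm$, there are only $e^{O(mL)}=e^{o(L^3)}$ choices of $A,B,x,y$. By Lemma 2(ii), these patterns have total probability at most $e^{-L^3/9}$.

If $S,T\ge L_0$, we use both parts of Lemma 2. For fixed $k,l,x,y$, the sum over $A,B,P,Q$ is at most
$$C_1^m\,e^k\,\frac{\alpha^k}{k!}\,\frac{\beta^l}{l!}\,e^{-(\alpha+\beta)/8}\,e^{-\kappa S(T-1)}\le(8eC_1)^me^{-\kappa S(T-1)}.$$
Group these terms by $t=\lceil\max(S,T)\rceil$ and apply (3). With $C_3=8eC_1C_2$, their total is at most
$$\sum_{t\ge L_0}(C_3t)^me^{-\kappa(t-2)(L_0-1)}\le2(C_3L)^me^{-\kappa(L_0-2)^2},\tag{4}$$
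because the ratio of consecutive terms is at most $\exp\{m/L_0-\kappa(L_0-1)\}\le\frac12$.

Take $C=1+\ln C_3$ and $m=\lfloor\kappa L^2/(\Lambda+C)\rfloor$. The right side of (4) is then at most $e^{-m+O(L\Lambda)}=o(1/n)$. By Lemma 1 we conclude that
$$P\Big(V_*\le\frac{\kappa L^2}{\Lambda+C}\Big)\le\frac2n.\tag{5}$$

## 2. An asymptotic result for $V_*$ ($n\to\infty$)

Reduced matrices with few assignments are obtained as follows.

**Observation 3.** Let all costs be positive. Suppose that there are rows $A$, columns $B$ and numbers $u_a$ $(a\in A)$, $v_b$ $(b\in B)$ such that

- $c_{ab}\ge u_a+v_b$ on $A\times B$;
- each row $i\notin A$ has $c_{ib}\le v_b$ for some $b\in B$;
- each column $j\notin B$ has $c_{aj}\le u_a$ for some $a\in A$.

Then $V_*\le|A|+|B|$. Indeed, put $u_i=\min_b(c_{ib}-v_b)\le0$ for $i\notin A$, and $v_j=\min_a(c_{aj}-u_a)\le0$ for $j\notin B$. The resulting matrix is nonnegative, its zeros are covered by $A$ and $B$, and every other line contains a zero. Now reduce, one at a time, the lines of $A$ and $B$ that have no zero. This creates zeros only in those lines.

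We find such a block by the second moment method, as is done for cliques in [4]. An additional feature is that we count all admissible choices of $u_a$ and $v_b$ on a grid. Each line then has of the order of $L$ essentially different values, which accounts for the factor $\ln\ln n$.

**Lemma 3.** *Under Assumption 2 there is a constant $C$ such that $V_*\le\kappa_0L^2/(\Lambda-C)$ with probability $1-O(n^{-1/6})$.*

**Proof.** Put $\lambda=\kappa_0(1+1/\Lambda)$. For small $u,v\ge0$,
$$H(u+v)-H(u)-H(v)=\int_0^u\!\!\int_0^vh'(s+t)\,dt\,ds=\kappa_0H(u)H(v)\,(1+O(u+v)).$$
Hence, for nonnegative $u,v=O(\Lambda/L)$,
$$H(u+v)\le H(u)+H(v)+\lambda H(u)H(v).\tag{6}$$

Let $k$ be the least even integer with $2k(\Lambda-C_4)\ge\lambda L^2$, where the constant $C_4$ is chosen below. Put $T=\ln(n/k)$, $\mu=T/k$ and $w=\lfloor T/8\rfloor$. Note that $\mu=O(\Lambda/L)$. The grid $\{\mu+j/k:j=-w,\dots,w\}$ lies in $[7\mu/8,9\mu/8]$ and has at most $L$ points.

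Let $\Omega$ be the set of sequences of $k$ grid points with sum $T$. The sum of $k/2$ grid points takes $kw+1$ values and is symmetrically distributed. The Cauchy–Schwarz inequality therefore gives
$$|\Omega|\ge\frac{(2w+1)^k}{kw+1}\ge(L/6)^k.\tag{7}$$

A *candidate* consists of $k$ rows $A$, $k$ columns $B$, and sequences $(x_a)_{a\in A}$ and $(y_b)_{b\in B}$ in $\Omega$. It *succeeds* if the following hold.

- *Block condition:* $z_{ab}\ge t_{ab}:=x_a+y_b+\lambda x_ay_b$ on $A\times B$.
- *Outer conditions:* each row $i\notin A$ has some $z_{ib}\le y_b$, and each column $j\notin B$ has some $z_{aj}\le x_a$.

By (6) and Observation 3, with $u_a=H^{-1}(x_a)$ and $v_b=H^{-1}(y_b)$, a success implies $V_*\le2k$. Every candidate succeeds with the same probability
$$\pi=e^{-2kT-\lambda T^2}(1-k/n)^{2(n-k)}.$$
Let $Z$ be the number of successes. It suffices to prove that $EZ^2/(EZ)^2=1+O(n^{-1/6})$.

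Consider two candidates, the second marked by primes, that share $r$ rows and $s$ columns. Both block conditions hold with probability $e^{-4kT-2\lambda T^2+W}$, where
$$W=\sum_{a\in A\cap A'}\ \sum_{b\in B\cap B'}\min(t_{ab},t'_{ab}).$$
Of the outer conditions we retain only those for rows outside $A\cup A'$ and columns outside $B\cup B'$. These are independent from line to line, and independent of the blocks.

If $r,s\le k/2$, such a line fails for both candidates with probability at most $e^{-2T+9T/16}=(k/n)^{23/16}$. It therefore satisfies both conditions with probability at most $1-2k/n+(k/n)^{23/16}$. So the retained conditions have probability at most $e^{-4k}(1+O(n^{-1/3}))$. If $\max(r,s)>k/2$, we bound their probability by $1\le e^{-4k+8(r+s)}$. In either case both candidates succeed with probability at most
$$(1+O(n^{-1/3}))\,\pi^2e^{W+8(r+s)}.$$

Now draw the two candidates independently and uniformly. The overlap $(r,s)$ has probability at most $\binom kr\binom ks(k/n)^{r+s}$. Thus
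$$\frac{EZ^2}{(EZ)^2}\le(1+O(n^{-1/3}))\sum_{r,s}\binom kr\binom ks e^{(8-T)(r+s)}\,E(e^W\mid r,s).\tag{8}$$

*Terms with $\min(r,s)\le k/2$.* Here $rs\le k(r+s)/3$. Since $t_{ab}\le12\mu/5$, we get $W\le\frac45T(r+s)$. These terms add up to at most
$$(1+e^{8-T/5})^{2k}=1+O(n^{-1/6}).$$

*Terms with $r,s>k/2$.* Put $q=2k-r-s$. In what follows, $a$ and $b$ range over the common rows and columns. We have
$$\sum_{a,b}t_{ab}\le s\Big(T-\tfrac78(k-r)\mu\Big)+r\Big(T-\tfrac78(k-s)\mu\Big)+\lambda T^2\le(r+s)T-\frac{qT}3+\lambda T^2,$$
and the same bound holds for $t'$.

Let $g(z)=\lambda^{-1}\ln(1+\lambda z)$. Then $g(t_{ab})=g(x_a)+g(y_b)$, and $\frac12\le g'\le1$ on the range concerned. With $\xi_a=g(x_a)-g(x'_a)$ and $\zeta_b=g(y_b)-g(y'_b)$, it follows that $|t_{ab}-t'_{ab}|\ge|\xi_a+\zeta_b|$. Let $a_0$ and $b_0$ be a row and a column of least sum in the array $(|\xi_a+\zeta_b|)$. From $2\min(t,t')=t+t'-|t-t'|$ we obtain
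$$W\le(r+s)T-\frac{qT}3+\lambda T^2-\frac k8\Big(\sum_a|\xi_a+\zeta_{b_0}|+\sum_b|\xi_{a_0}+\zeta_b|\Big).\tag{9}$$

Fix the first candidate and $A',B'$, and sum the exponential of the last term of (9) over $x'$ and $y'$. There are at most $k^2$ choices of $a_0,b_0$. There are at most $L^{q+2}$ choices for $x'_{a_0}$, $y'_{b_0}$ and the $q$ coordinates outside the overlap. Once the constraints on $\sum x'$ and $\sum y'$ are dropped, the sum over the other coordinates factorizes. Distinct grid points have $g$-values at least $1/(2k)$ apart, so each factor is at most $2\sum_{j\ge0}e^{-j/16}<34$. Using (7) and $Le^{-T/3}\le1$, we find
$$E(e^W\mid r,s)\le e^{(r+s)T+\lambda L^2}\,k^2L^2\,(204/L)^{2k}.$$
These terms of (8) therefore add up to at most $e^{\lambda L^2}(C_5/L)^{2k}$, with an absolute constant $C_5$. For $C_4=1+\ln C_5$ this is at most $e^{-2k}$.

Chebyshev's inequality now gives $P(Z=0)=O(n^{-1/6})$. Since $2k\le\kappa_0L^2/(\Lambda-C)$ for a suitable $C$, the lemma follows. $\square$

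To pass to the expectation we need a cruder bound with a smaller failure probability.

**Lemma 4.** *Under Assumption 2, $P(V_*>3L^4)\le2/n$.*

**Proof.** Let $A$ consist of the first $r=\lceil L^2\rceil$ rows. Define $u,v$ by $rH(u)=L-4\Lambda$ and $rH(v)=1$. By (6), $rH(u+v)\le L-4\Lambda+2$.

Let $B$ be the set of columns whose entries in $A$ all exceed $u$, and let $B_1\subseteq B$ be the set of those whose entries in $A$ all exceed $u+v$. Their sizes are binomial, with means $L^4$ and at least $e^{-2}L^4$. By Chernoff's bounds, $|B|\le2L^4$ and $|B_1|\ge2Lr$ with probability at least $1-1/n$.

Given this, a row outside $A$ has no entry $\le v$ in $B_1$ with probability at most $n^{-2}$. Apply Observation 3 with $u_a=u$ on $A$, $v_b=v$ on $B_1$, and $v_b=0$ on $B\setminus B_1$. $\square$

As $V_*\le n$, the exceptional event of Lemma 3 contributes only $O(1)$ to $EV_*$. Together with (5), this establishes our main result.

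**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $C$ such that, with probability $1-O(n^{-1/6})$,*
$$\frac{\kappa\,(\ln n)^2}{\ln\ln n+C}\le V_*\le\frac{\kappa_0\,(\ln n)^2}{\ln\ln n-C}.$$
*For large $n$ the same bounds hold for $EV_*$. In particular, for uniform costs,*
$$EV_*=\frac{(\ln n)^2}{\ln\ln n+O(1)}.$$

The lower bound rests on the product term in (2). The exponential distribution has no such term, and for it three lines suffice.

**Theorem 2.** *For independent exponential costs, $P(2\le V_*\le3)\to1$.*

**Proof.** For $n\ge2$ one line cannot cover the zeros of a reduced matrix, so $V_*\ge2$. We may take the mean cost to be one. Put $T=L+\Lambda/6$. Call a row *special* if exactly two of its entries exceed $T$ and their sum is at least $3T$. A row is special with probability
$$\binom n2(1-e^{-T})^{n-2}(1+T)e^{-3T}\sim\frac{\sqrt L}{2n}.$$
Hence a special row exists with probability tending to one.

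Let $a$ be the first special row, with large entries in columns $b$ and $b'$. Put $u_a=T$, $v_b=c_{ab}-T$ and $v_{b'}=c_{ab'}-T$, so that $v_b+v_{b'}\ge T$. Given $a$ and its entries, every other row is either unconditioned or conditioned on not being special. It therefore has both $c_{ib}>v_b$ and $c_{ib'}>v_{b'}$ with probability at most $2e^{-T}=o(1/n)$. So, with probability tending to one, Observation 3 applies to $A=\{a\}$ and $B=\{b,b'\}$. $\square$

## 3. A random basic reduced matrix: the solution for general $n$

With probability one, no cycle of the complete bipartite graph has alternating cost sum zero. The zeros of every reduced matrix then form a forest. We call a reduced matrix *basic* if it has the largest possible number $2n-1$ of zeros, so that they form a spanning tree $\tau$. These matrices correspond to the vertices of the dual polyhedron. We need two known counting results.

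**Lemma 5.** *(a) (Balinski and Russakoff [2].) If no alternating cycle sum vanishes, then each sequence of $n$ positive integers with sum $2n-1$ is the sequence of row degrees of $\tau$ for exactly one basic reduced matrix. The same holds for columns. In particular, there are $b_n=\binom{2n-2}{n-1}$ basic reduced matrices.*

*(b) (Ehrenborg and van Willigenburg [5].) Let $G$ be a connected bipartite graph on $n$ rows and $n$ columns, in which the neighbourhoods of the rows are nested. If $\Pi(G)$ is the product of its $2n$ degrees, then $G$ has $\Pi(G)/n^2$ spanning trees.*

Draw the cost matrix, and then draw one of its basic reduced matrices uniformly. The costs on $\tau$ determine all sums $u_i+v_j$. Because $b_n$ is not random, the pair consisting of $\tau$ and the costs on $\tau$ has density
$$\frac1{b_n}\prod_{(i,j)\in\tau}f(c_{ij})\prod_{(i,j)\notin\tau}\big(1-F(u_i+v_j)\big).\tag{10}$$

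Order the $2n$ lines by increasing value of $u_i$ for rows and $-v_j$ for columns. Let $G$ join each row to all columns preceding it, so that its edges are the pairs with $u_i+v_j>0$. Since the costs are positive, $\tau\subseteq G$. The order thus begins with a column and ends with a row. Its *word* records which positions hold rows, and there are $b_n$ possible words.

For exponential costs with mean one, (10) equals $e^{-U}/b_n$ on $\{\tau\subseteq G\}$, where
$$U=\sum_{i,j}\max(u_i+v_j,0).$$
Fix the order and a spanning tree $\tau$ of $G$. Let $s_1,\dots,s_{2n-1}$ be the gaps between consecutive values. The gaps and the costs on $\tau$ are integer linear combinations of each other, so the change of variables has Jacobian one. Moreover $U=\sum_gr_gk_gs_g$, where $r_g$ is the number of rows after gap $g$ and $k_g$ is the number of columns before it. Integration shows that this order and tree have probability $1/(b_n\prod_gr_gk_g)$.

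For the gap directly after a column, $r_g$ is the degree of that column. For the gaps directly after rows, $r_g$ takes the values $n-1,\dots,1$. Treating $k_g$ symmetrically, we get
$$\prod_gr_gk_g=(n-1)!^2\,\Pi(G).$$
Each word comes from $n!^2$ orders. By Lemma 5(b), its probability is
$$n!^2\cdot\frac{\Pi(G)}{n^2}\cdot\frac1{b_n(n-1)!^2\,\Pi(G)}=\frac1{b_n}.$$
Given the order and the tree, the variables $r_gk_gs_g$ are independent exponentials with mean one. We have obtained the following exact description.

**Theorem 3.** *For independent exponential costs with mean one and every $n$, the word of a uniformly chosen basic reduced matrix is uniformly distributed. Given the order of the lines, the zeros form a uniformly distributed spanning tree of $G$. The variable $U$ is distributed as a sum of $2n-1$ independent exponentials with mean one.*

## 4. An asymptotic result for basic reduced matrices ($n\to\infty$)

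As in [13], the number of assignments can be found from an occupancy model, here one with unequal probabilities.

**Observation 4.** Given $G$, let each line independently choose a uniformly random neighbour. Let $\nu$ be the size of a maximum matching among the chosen edges. Ignore the choice of the last row, whose degree is $n$. Each spanning tree then arises in exactly one way, namely when every line chooses its neighbour towards the last row. This has probability $n/\Pi(G)$.

By Lemma 5(b), we thus obtain a spanning tree with probability $1/n$. Conditionally on this event the tree is uniform, and its maximum matching has size $\nu$ or $\nu-1$.

For bounded measurable $\varphi$ on $(0,1)$ define
$$(\mathcal K\varphi)(x)=\int_{1-x}^1\frac{\varphi(y)}y\,dy.$$
Fubini's theorem gives $\int_0^1\mathcal K\varphi=\int_0^1\varphi$. The next lemma combines the leaf argument of Karp and Sipser [10] with a branching limit of the kind found for spanning trees of dense graphs in [7].

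Number the rows from the left end of the word and the columns from the right end. Let $\Delta$ be the largest absolute difference between the number of a line and its degree in $G$.

**Lemma 6.** *The equation $p=\exp(-\mathcal Kp)$ has exactly one measurable solution $p:(0,1)\to[0,1]$. Along every sequence of words with $\Delta=o(n)$,*
$$\frac1nE\nu\to\gamma:=2\int_0^1(1-p(x))\,dx.$$

**Proof.** Call the lines that choose a given line its *children*. Consider a line with number $(x+o(1))n$, where $0<x<1$. Its neighbours are the lines of the other kind with numbers above $(1-x+o(1))n$. A neighbour with number $yn$ chooses it with probability $(1+o(1))/(yn)$. So the numbers of its children, divided by $n$, converge to a Poisson process on $(1-x,1)$ with intensity $dy/y$.

Having exposed the children of boundedly many lines changes these probabilities only by a factor $1+o(1)$. The initial line reappears as a child of one of these lines with probability $o(1)$. Hence any fixed number of generations converges to the corresponding multitype branching process.

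The survival probability $\sigma(x)$ of this process satisfies $\sigma=1-e^{-\mathcal K\sigma}$. We have $1-e^{-t}<t$ for $t>0$, while $\int\sigma=\int\mathcal K\sigma$. Thus $\sigma=0$. It follows that the expected number of lines on cycles of the choice map is $o(n)$. Deleting these lines leaves a rooted forest.

Starting from the leaves, call a line of this forest *free* if it has no free child. The lines that are not free cover all edges, and each of them can be matched to a free child. Their number is therefore the size of a maximum matching. The probability $p(x)$ that the root of the branching process is free satisfies $p=e^{-\mathcal Kp}$. Bounded convergence now gives the limit of $E\nu/n$.

If $\tilde p$ is another solution, then
$$|p-\tilde p|\le|\mathcal Kp-\mathcal K\tilde p|\le\mathcal K|p-\tilde p|.$$
The two ends have the same integral, and the first inequality is strict wherever $\mathcal Kp\ne\mathcal K\tilde p$. These continuous functions therefore agree, and $p=\tilde p$. $\square$

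The map $p\mapsto e^{-\mathcal Kp}$ reverses order. Starting from $p\le1$, we obtain successively
$$p(x)\ge1-x,\qquad p(x)\le(1-x)e^x\le1-x^3,\qquad p(x)\ge(1-x)\exp\frac{1-(1-x)^3}3.$$
Integrating, and using $e^t\ge1+t+t^2/2$ in the last bound, gives $0.6125\le\int p\le e-2$. Hence
$$0.56<\gamma\le0.775.\tag{11}$$
A numerical solution gives $\gamma\approx0.690$. This value is not used in the proofs.

**Lemma 7.** *Let $F$ be exponential or satisfy Assumption 2. For every $\varepsilon>0$, a uniformly chosen basic reduced matrix has $|V/n-\gamma|>\varepsilon$ with probability exponentially small in $n$.*

**Proof.** First let $F$ be exponential. By Lemma 6 there is $\varepsilon'>0$ such that, for large $n$, every word with $\Delta\le\varepsilon'n$ has $|E\nu/n-\gamma|\le\varepsilon/3$. The word is uniform by Theorem 3. Hoeffding's inequality for sampling without replacement [8], applied to its initial segments, shows that $P(\Delta>\varepsilon'n)$ is exponentially small.

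Each of the $2n$ independent choices changes $\nu$ by at most one. For a fixed word, the bounded differences inequality [11] gives
$$P(|\nu-E\nu|>\varepsilon n/3)\le2e^{-\varepsilon^2n/9}.$$
The conditioning in Observation 4 multiplies this by at most $n$. This proves the exponential case.

Now let Assumption 2 hold, and let $P_0$ refer to exponential costs with rate $h_0=h(0)$. By convexity, $1-F(x)\le e^{-h_0x}$ for $x\ge0$. Since $f$ is bounded and differentiable at zero, with $f(0)=h_0$, there is a constant $K>0$ with $f(x)\le h_0e^{-h_0x}e^{Kx}$. Let $Y$ be the sum of the costs on $\tau$. By (10), every event $\mathcal E$ determined by $\tau$ and these costs satisfies
$$P(\mathcal E,\ Y\le y)\le e^{Ky}P_0(\mathcal E).\tag{12}$$
For small enough $\rho>0$, the event $\{|V/n-\gamma|>\varepsilon,\ Y\le\rho n\}$ is therefore exponentially unlikely. It remains to bound $P(Y>\rho n)$.

All costs are at most one. So if $Y>\rho n$, at least $\rho n/2$ edges of $\tau$ cost $\rho/4$ or more. Put $r=\lceil\rho'n\rceil$, with $\rho'>0$ small. Either these edges contain a matching of size $r$, or they are covered by fewer than $r$ lines.

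In the first case, summing $u_i+v_j$ over the rows and columns of the matching gives $U\ge r^2\rho/4$. By Theorem 3 and (12) with $y=2n$, this has probability at most $e^{2Kn}\,4^n\,e^{-h_0r^2\rho/8}$.

In the second case, some $r$ rows or some $r$ columns have total degree at least $\rho n/4$ in $\tau$. By Lemma 5(a), the row degrees are distributed as independent variables $X_i$ with $P(X_i=d)=2^{-d}$, $d\ge1$, conditioned on having sum $2n-1$. The same is true of the column degrees. The condition has probability $b_n2^{1-2n}\ge1/(4n)$, and $E(3/2)^{X_i}=3$. So this case has probability at most
$$8n\binom nr3^r(2/3)^{\rho n/4},$$
which is exponentially small when $\rho'$ is small enough. $\square$

Markov's inequality, applied to the fraction of exceptional basic reduced matrices of a given cost matrix, yields our last result.

**Theorem 4.** *Let the costs be independent, with a common distribution that is exponential or satisfies Assumption 2. For every $\varepsilon>0$ there is $c>0$ with the following property. For large $n$, with probability at least $1-e^{-cn}$, all but a fraction $e^{-cn}$ of the basic reduced matrices satisfy $|V/n-\gamma|\le\varepsilon$.*

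In view of (11), for these distributions only an exponentially small fraction of the basic reduced matrices reaches the value $0.8073\,n$ of [13], although they have the largest possible number of zeros.

The constant $\gamma$ is the same for all these distributions, whereas $V_*$ is not. When $\kappa<\kappa_0$, Theorem 1 determines only the order of $V_*$. Table 1 lists some cases with $\kappa=\kappa_0$, in which it determines the constant as well.

**Table 1.** The limit of $EV_*\cdot\ln\ln n/(\ln n)^2$

| $F(x)$, $0\le x\le1$ | $h'(x)/h(x)^2$ | Limit |
|---|---|---|
| $x$ | $1$ | $1$ |
| $1-(1-x)^r$, $r\ge1$ | $1/r$ | $1/r$ |
| $(1-e^{-sx})/(1-e^{-s})$, $s>0$ | $e^{-s(1-x)}$ | $e^{-s}$ |
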